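\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}

\newcommand{\T}{\mathsf{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\eP}{\varepsilon_P}
\newcommand{\eQ}{\varepsilon_Q}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\smax}{\overline{\sigma}}
\DeclareMathOperator{\din}{in}
\DeclareMathOperator{\dout}{out}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Short Proof of Linear Convergence for Fully Asynchronous Policy Evaluation over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that APP-SAG, the fully asynchronous policy evaluation algorithm of Sha, Zhang, You, Zhang and Ba\c{s}ar, converges linearly over directed networks. Every message is the result of a gradient step up to an error of second order in the stepsize, and averaging messages cannot increase their largest distance to the solution. One induction therefore replaces the augmented graphs, the absolute probability sequence and the small-gain argument of the original proof. The result is explicit and allows any ratio of the dual to the primal stepsize. It yields the original stepsize interval and rate after two repairs to the original statement: a misprint is corrected, and the smoothness constant is taken to be at least an exponentially small network constant. A two-node example shows that the statement is false without a lower bound of this kind.
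\end{abstract}

\section{Introduction}

In distributed reinforcement learning (DisRL), the transitions needed to evaluate a policy are spread over the nodes of a network. With a linear value function, minimizing the mean squared projected Bellman error (MSPBE) is a finite-sum saddle-point problem. It can be solved at a linear rate on one machine \cite{du} and over a synchronous undirected network \cite{wai}.

Sha et al.\ \cite{sha} treat directed networks whose nodes update whenever they choose, using delayed messages. Their algorithm, APP-SAG, combines push-pull gradient tracking \cite{pu,xin}, the message buffers of \cite{zhang} and the stochastic average gradient (SAG) \cite{sag}. Their main theorem gives an explicit stepsize interval and an explicit linear rate.

The proof in \cite{sha}, the only one we know, follows \cite{zhang}. It builds two augmented digraphs, imports a bound on products of their matrices, and defines a network average through an absolute probability sequence. It then derives four coupled inequalities with delays and closes them with a $4\times4$ gain matrix, as in the small-gain method of \cite{diging}. The analysis of the related algorithm in \cite{tian} also rests on augmentation and a small-gain theorem. For synchronous time-varying digraphs, \cite{nguyen,akgun} use time-varying weighted norms and three coupled inequalities; \cite{akgun} already exploits the contraction of each local gradient step. The recent analyses \cite{alghunaim,wang} require doubly stochastic and periodic weights, respectively, and APP-SAG has neither.

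The proof below never forms a network average. It shows that a node which holds the error $x$ sends the error $(I-\eta vG)x$, up to a term of order $\eta^2$. Here $\eta$ is the stepsize, $G$ is the matrix of the global problem, and the scalar $v$ is bounded away from zero. All these maps are contractions in one fixed norm, so the largest error among recent messages decays geometrically.

The ingredients have well-known sources. Maximum-norm arguments are classical for asynchronous iterations \cite{bt}. Treating an aggregated gradient as a true gradient with a delayed perturbation is the method of \cite{iag}, which builds on \cite{feyz}. We index the iterates by Lamport's graph of events \cite{lamport}, and $v$ is a push-sum weight \cite{kempe}. The mixing estimate is Doeblin's argument; see \cite{delay} for its counterpart in consensus with delays. The norm has a cross term of the kind used in \cite{quli}. By combining these ideas we obtain:
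\begin{enumerate}[(a)]
\item a proof consisting of three elementary lemmas and one induction, with no imported result;
\item an explicit stepsize interval and rate for every ratio of the two stepsizes (Theorem \ref{thm}), from which those of \cite{sha} follow (Corollary \ref{cor});
\item an example showing why the printed statement in \cite{sha} needs two repairs.
\end{enumerate}

Section \ref{sec:problem} sets up the problem, and Section \ref{sec:alg} states the algorithm and the results. Section \ref{sec:event} rewrites the algorithm on its event graph. The example is in Section \ref{sec:example}, Section \ref{sec:end} concludes, and Appendix \ref{app} contains the proofs.

We use the following notation. (1) $[\theta;\omega]$ is a stacked column vector. (2) $\|\cdot\|_2$ is the Euclidean or spectral norm, while $\|\cdot\|$ is the norm of Lemma \ref{lem:norm} or its operator norm. (3) For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

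\section{Problem formulation}\label{sec:problem}

\subsection{Policy evaluation over networks}

The network is a digraph $\mathcal G$ with $n\ge2$ nodes and diameter $d_g$. (For $n=1$ the stepsize interval of \cite{sha} is empty.) The set $\mathcal N^i_{out}$ consists of $i$ and its out-neighbors. Node $i$ holds $m_i$ transitions, and $m=\sum_im_i$. Its $p$-th transition has reward $\mathcal R_{i,p}$ and leads from a state with feature vector $\phi_{i,p}\in\mathbb R^d$ to one with feature vector $\phi'_{i,p}$. For a discount factor $\gamma\in(0,1)$, put
\[
\hA_{i,p}=\phi_{i,p}(\phi_{i,p}-\gamma\phi'_{i,p})^\T,\qquad
\widehat b_{i,p}=\mathcal R_{i,p}\phi_{i,p},\qquad
\hC_{i,p}=\phi_{i,p}\phi_{i,p}^\T,
\]
and let $\hA,\widehat b,\hC$ be the averages over all $m$ samples. The empirical MSPBE with regularization $\rho\ge0$ is
$\frac12(\hA\theta-\widehat b)^\T\hC^{-1}(\hA\theta-\widehat b)+\frac\rho2\|\theta\|_2^2$.
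This covers both the parallel and the multi-agent setting of \cite{sha}. We write
\[
S=\rho I+\hA^\T\hC^{-1}\hA,\qquad \smin=\lambda_{\min}(S),\qquad \smax=\lambda_{\max}(S)
\]
for its Hessian and the extreme eigenvalues of the Hessian.

\subsection{MSPBE saddle-point reformulation}

For $z=[\theta;\omega]\in\mathbb R^{2d}$, let
\[
J_{i,p}(z)=\omega^\T(\hA_{i,p}\theta-\widehat b_{i,p})-\tfrac12\omega^\T\hC_{i,p}\omega+\tfrac\rho2\|\theta\|_2^2
\]
and $\nabla J_{i,p}=[\nabla_\theta J_{i,p};-\nabla_\omega J_{i,p}]$. The nodes seek the saddle point $z^*$, which solves $\sum_{i,p}\nabla J_{i,p}(z^*)=0$.

Let $\eta_1=\eta$ and $\eta_2=\zeta\eta$ be the primal and dual stepsizes. As in \cite{du,sha}, we rescale by $\Lambda=\diag(I,\sqrt\zeta I)$. The affine map $x\mapsto\frac1m\Lambda\nabla J_{i,p}(z^*+\Lambda x)$ has linear part\footnote{The off-diagonal signs are reversed in \cite{sha}. Conjugation by $\diag(I,-I)$ shows that this changes neither eigenvalues nor spectral norms.}
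\[
G_{i,p}=\frac1m\begin{bmatrix}\rho I&\sqrt\zeta\,\hA_{i,p}^\T\\-\sqrt\zeta\,\hA_{i,p}&\zeta\hC_{i,p}\end{bmatrix},
\qquad\text{and we set}\quad G=\sum_{i,p}G_{i,p}.
\]

\section{The APP-SAG and linear convergence}\label{sec:alg}

\subsection{The APP-SAG}

Algorithm \ref{alg} restates the method of \cite{sha}. A message is \emph{read} exactly once, by the first update of its receiver after its arrival. The message that a node sends to itself is read by its next update.

\begin{algorithm}[ht]
\caption{APP-SAG \cite{sha} at node $i$}\label{alg}
\begin{algorithmic}[1]
\STATE Choose any $z_i$. Set $\hat g_{i,p}\leftarrow\nabla J_{i,p}(z_i)$ for all $p$, and $y_i\leftarrow\frac1m\sum_p\hat g_{i,p}$.
\STATE Send $(z_i,\ y_i/|\mathcal N^i_{out}|)$ to each node of $\mathcal N^i_{out}$.
\FOR{each activation of node $i$}
\STATE Read all waiting messages. Let $z_i$ be the average of their first components and $y_i$ the sum of their second components.
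\STATE Select a sample $p$. Set $y_i\leftarrow y_i+\frac1m(\nabla J_{i,p}(z_i)-\hat g_{i,p})$, and then $\hat g_{i,p}\leftarrow\nabla J_{i,p}(z_i)$.
\STATE Send $(z_i-\eta\Lambda^2y_i,\ y_i/|\mathcal N^i_{out}|)$ to each node of $\mathcal N^i_{out}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Linear convergence}

Number the updates of all nodes together by $k=1,2,\dots$, treating simultaneous updates as successive. Let $t^k$ be the time of update $k$, and let $z_i^k$ be the last value of $z_i$ before $t^k$.

\begin{assum}\label{as:net}
There is an integer $b$ for which the following hold.
\begin{enumerate}[(a)]
\item $\mathcal G$ is strongly connected.
\item For every $k$, each node performs an update among $k,\dots,k+b-1$ whose messages all arrive before $t^{k+b}$.
\item No message is lost, and those of update $k$ arrive before $t^{k+b}$.
\end{enumerate}
\end{assum}

\begin{assum}\label{as:data}
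\begin{enumerate}[(a)]
\item $\hA$ is invertible and $\hC$ is positive definite.
\item Any $K$ consecutive updates of a node select all of its samples.
\end{enumerate}
\end{assum}

These are the hypotheses of \cite{sha}. Assumption \ref{as:net}(c) is not displayed there, but it is part of the model: delays are bounded, and \cite[Section 4.1]{sha} takes them to be smaller than $b$. On first-in-first-out links it follows from (b). The assumptions imply $b\ge n\ge2$ and $m\le nK$.

Let $\beta$ be any upper bound on the spectral radii of the matrices $G_{i,p}$. The constant $\max_{i,p}\lambda_{\max}(G_{i,p})$ of \cite{sha} qualifies, whether it is read as a spectral radius or as a Lipschitz constant. Define
\[
\kappa=\big(n(b+1)\big)^{-d_gb},\qquad
\nu=\min\Big\{1,\frac{\zeta\lambda_{\min}(\hC)}{4\smax}\Big\},\qquad
\hat\alpha=2\nu\smin .
\]
The constant $\kappa$ is the same as in \cite{sha}.

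\begin{theorem}\label{thm}
Let Assumptions \ref{as:net} and \ref{as:data} hold, let $\zeta>0$ be arbitrary, and let
\[
0<\eta\le\bar\eta:=\frac{\hat\alpha\kappa^5}{360^2\beta^2d_g^2\,bK^3}.
\]
Then $\|z_i^k-z^*\|_2=\cO(\hat c^{\,k})$ for every node $i$, where
$\hat c=(1-\eta\hat\alpha\kappa n/2)^{b/(4b-2)}<1$.
\end{theorem}

The statement in \cite{sha} uses three more constants. The first is $\alpha=\lambda_{\min}(G)$, which we take to mean the least real part of an eigenvalue of $G$. The others are any $\mu\in(0,\kappa/(2n))$ and any $\tilde t$ with $(1-\kappa)^{\tilde t/(d_gb)}\le\mu/2$.

\begin{corollary}[Theorem 1 of \cite{sha}, repaired]\label{cor}
Let Assumptions \ref{as:net} and \ref{as:data} hold, and take $\beta\ge\kappa$. If
\begin{equation}\label{eq:old}
0<\eta<\frac{\alpha\kappa^4(1-\kappa)^2}{72\beta^3n^3b^6K^3\tilde t^2},\qquad
\zeta>\frac{4\rho+4\lambda_{\max}(\hA^\T\hC^{-1}\hA)}{\lambda_{\min}(\hC)},
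\end{equation}
then $\|z_i^k-z^*\|_2=\cO(c^k)$ for every node $i$, where
\[
c=\max\Big\{\big(\tfrac12+\kappa^{-1}\mu n\big)^{1/(\tilde t+1)},\ \big(1-\eta\alpha\kappa n/2\big)^{1/(b+1)}\Big\}.
\]
\end{corollary}

\begin{remark}\label{rem}
Corollary \ref{cor} differs from the printed theorem in two places, and Section \ref{sec:example} explains both.

First, \cite{sha} puts no lower bound on $\beta$, and without one the statement is false. The requirement $\beta\ge\kappa$ excludes no instance, since $\beta$ may be replaced by $\max\{\beta,\kappa\}$. For the nine-node network used in \cite{sha}, $\kappa<10^{-17}$.

Second, the threshold for $\zeta$ is printed with $\lambda_{\min}(\hC^{-1})$ in the denominator. It is quoted from \cite{du} to make the spectrum of $G$ real, but the denominator in \cite{du} is $\lambda_{\min}(\hC)$, and the printed version does not make the spectrum real.

Theorem \ref{thm} needs neither condition. In particular, it gives linear convergence for every $\zeta$ allowed by the printed threshold.
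\end{remark}

\section{The event graph approach}\label{sec:event}

\subsection{The event graph}

Fix a run of Algorithm \ref{alg}. Its \emph{events} are the $n$ initializations followed by the updates, numbered consecutively. Shifting the counter affects only the constant in $\cO(\cdot)$. We may therefore assume that at least $bK$ updates precede event $0$, and that no event $k\ge0$ reads an initial message. Only finitely many events have a negative index.

Draw an edge $s\to k$ if event $k$ reads a message sent by event $s$, and write $\din(k)$ and $\dout(s)$ for the degrees. A message of update $s$ arrives before $t^{s+b}$, and its receiver performs one of the updates $s+b,\dots,s+2b-1$. Hence
\begin{equation}\label{eq:deg}
0<k-s\le2b-1,\quad \din(k)\le2b-1,\quad \dout(s)\le n
\qquad\text{if } s\to k \text{ and } k\ge0.
\end{equation}

\subsection{Reformulation of Algorithm \ref{alg} via two random walks}

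If event $k$ belongs to node $i$, let $x^k=\Lambda^{-1}(z_i-z^*)$ and $y^k=\Lambda y_i$, evaluated just after that event. Let $h^k=\frac1m\Lambda\sum\hat g_{j,p}$, where the sum is over all gradients stored in the network at that moment. Before the first event this sum is zero. Algorithm \ref{alg} reads
\begin{equation}\label{eq:rec}
x^k=\frac1{\din(k)}\sum_{s\to k}(x^s-\eta y^s),\qquad
y^k=\sum_{s\to k}\frac{y^s}{\dout(s)}+h^k-h^{k-1}.
\end{equation}
The second identity holds for every event. The first holds for every update, with $\eta y^s$ omitted when $s$ is an initialization.

The \emph{backward walk} on the event graph moves to a uniformly chosen predecessor until it reaches an initialization. The \emph{forward walk} moves to a uniformly chosen successor. For $s\le k$, define
\begin{align*}
P(k,s)&=\Pr(\text{the backward walk from $k$ visits $s$}),\\
Q(k,s)&=\Pr(\text{the forward walk from $s$ visits $k$}).
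\end{align*}
Each is a sum, over the paths from $s$ to $k$, of products of the weights in \eqref{eq:rec}. Unrolling \eqref{eq:rec} thus gives, for $k\ge0$,
\begin{equation}\label{eq:unroll}
x^k=\sum_{s<k}P(k,s)\,\xi^s,\qquad
y^k=\sum_{s\le k}Q(k,s)(h^s-h^{s-1}),
\end{equation}
where $\xi^s=x^s$ for an initialization and $\xi^s=-\eta y^s$ for an update. The walks only describe coefficients; the run itself is not assumed to be random.

\subsection{Algorithm \ref{alg} as a perturbed gradient method}

Every stored gradient is refreshed within any $bK$ consecutive updates. Since the gradients at $z^*$ sum to zero, for $k\ge0$ we have
\begin{equation}\label{eq:table}
h^k=\sum_{i,p}G_{i,p}\,x^{\tau^k_{i,p}}\qquad\text{with}\quad k-bK<\tau^k_{i,p}\le k .
\end{equation}
Put $v^k=Q(k,0)\in[0,1]$ and $e^k=y^k-v^kGx^k$. The error sent by update $k$ is then
\begin{equation}\label{eq:step}
x^k-\eta y^k=(I-\eta v^kG)x^k-\eta e^k .
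\end{equation}
The differences $h^s-h^{s-1}$ with $s\le k$ sum to $h^k$, so \eqref{eq:unroll} gives
\begin{equation}\label{eq:err}
e^k=\sum_{s\le k}\big(Q(k,s)-Q(k,0)\big)(h^s-h^{s-1})+v^k(h^k-Gx^k).
\end{equation}

These identities contain the plan of the proof. The backward walk forgets its starting point, so by \eqref{eq:unroll} consecutive iterates differ by $\cO(\eta)$ times the current error, even when they belong to different nodes. The forward walk also forgets its starting point, so by \eqref{eq:table} and \eqref{eq:err} the vector $e^k$ is equally small. The gain of order $\eta$ in \eqref{eq:step} then outweighs the loss of order $\eta^2$.

\section{A two-node example}\label{sec:example}

Take two nodes joined in both directions, each holding one transition with $d=1$, $\phi=\phi'=\sqrt u$ and reward $0$, where $0<u<1$. Let $\gamma=1/2$ and $\rho=0$. Then $K=1$, $\hA=u/2$, $\hC=u$ and
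\[
G=2G_{i,1}=u\begin{bmatrix}0&\sqrt\zeta/2\\-\sqrt\zeta/2&\zeta\end{bmatrix},
\quad\text{with eigenvalues}\quad \frac u2\Big(\zeta\pm\sqrt{\zeta^2-\zeta}\Big).
\]
The condition on $\zeta$ in \eqref{eq:old} is $\zeta>1$. The printed condition is $\zeta>u^2$, which admits nonreal eigenvalues. This explains the second repair in Remark \ref{rem}.

For the first, take $\zeta=4/3$, which meets both conditions and gives the eigenvalues $u$ and $u/3$. Let the nodes alternate, so that each round consists of one update of each node. Deliver the initial messages before the first round, and the messages between the two nodes at the end of each round. Assumption \ref{as:net} holds with $b=3$. If the nodes start at the same point, then by induction they hold the same $x$ in each round, with $y=\frac12Gx$. One round therefore maps $x$ to $(I-\frac\eta2G)x$. For $\eta=6/u$ this matrix has the eigenvalue $-2$, and the iterates diverge from a corresponding eigenvector.

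However, $\alpha=u/3$, the constant $\beta$ of \cite{sha} is proportional to $u$, and $\kappa,\mu,\tilde t$ do not depend on $u$. The upper bound on $\eta$ in \eqref{eq:old} is thus a fixed multiple of $u^{-2}$, and it exceeds $6/u$ for small $u$. Also $c<1$, since $\eta\alpha\kappa n/2=2\kappa$. So the printed theorem fails if $\beta$ may be arbitrarily small. By continuity, it also fails when $\rho$ is a small positive multiple of $u$.

\section{Conclusion}\label{sec:end}

APP-SAG converges linearly because each update averages recent messages and then takes a slightly perturbed gradient step. Following the messages themselves reduces the analysis to one induction, which also removes the restriction on the ratio of the stepsizes. As in \cite{sha}, the constants are worst-case and exponentially small in $d_gb$, and we have not tried to optimize them.

\appendix

\section{Proofs of Theorem \ref{thm} and Corollary \ref{cor}}\label{app}

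\subsection{Notation and preliminaries}

Let
\[
N=(d_g+1)b,\qquad T=N+2b\le4d_gb,\qquad \eP=\kappa^3,\qquad \eQ=2bn\kappa .
\]
The first lemma says that each walk visits every distant event with probability bounded below.

\begin{lemma}\label{lem:hit}
If $s\ge0$ and $k\ge s+N$, then $P(k,s)\ge\eP$, and $Q(k,s')\ge\eQ$ for every $s'\le s$.
\end{lemma}

\begin{proof}
We first construct paths.
\begin{quote}
$(*)$ Let $r\ge0$, and let $u$ be an event of node $i$ that is no later than the first update of $i$ with index at least $r$. Then every $k\ge r+d_gb$ is reached from $u$ by a path whose vertices with index at most $r$ all belong to $i$.
\end{quote}
Take a route $i=i_0,\dots,i_l$ in $\mathcal G$ to the node of $k$, with $l\le d_g$. For $j=0,\dots,l-1$, follow the messages of $i_j$ to itself up to the update in $[r+jb,r+(j+1)b)$ provided by Assumption \ref{as:net}(b). Then follow the message to $i_{j+1}$, which is read no later than the first update of $i_{j+1}$ with index at least $r+(j+1)b$. Finally, follow the messages of $i_l$ to itself up to $k$. This proves $(*)$.

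By \eqref{eq:deg}, the backward walk from $k$ visits the interval $[s+d_gb,\ s+(d_g+2)b)$. By $(*)$ with $u=r=s$, there is a path from $s$ to the first vertex visited there, and it has at most $3d_gb$ edges. The walk retraces this path with probability at least $(2b)^{-3d_gb}\ge\kappa^3$.

For the forward walk from $s'$, put $r=k-d_gb\ge s+b$, and let $u$ be its first vertex larger than $r-b$. The message that led to $u$ arrived before $t^r$, so $(*)$ gives a path from $u$ to $k$. Its vertices lie among the $N$ events of $(r-b,k]$. It omits at least one of them, because $(r-b,r]$ contains an update of a node other than that of $u$. So it has at most $N-2$ edges. As $n\le b$, the walk follows it with probability at least
\[
n^{2-N}=n\kappa\,\frac{(b+1)^{d_gb}}{n^{b-1}}\ge n\kappa\,b\Big(1+\frac1b\Big)^b\ge2bn\kappa.\qedhere
\]
\end{proof}

Doeblin's argument now shows that both walks forget their starting points.

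\begin{lemma}\label{lem:mix}
Let $r,j\ge0$ be integers. If $s,s'\le r$ and $k,k'\ge r+jT$, then
\[
|P(k,s)-P(k',s)|\le(1-\eP)^j,\qquad |Q(k,s)-Q(k,s')|\le(1-\eQ)^j .
\]
\end{lemma}

\begin{proof}
We use induction on $j$, the case $j=0$ being trivial. Put $u=r+jT-N$, and stop the backward walk from $k$ at its first vertex $w\le u$. Then $w>u-2b=r+(j-1)T$ by \eqref{eq:deg}, and $w=u$ with probability at least $\eP$ by Lemma \ref{lem:hit}. By the Markov property,
\[
P(k,s)=\eP\,P(u,s)+(1-\eP)\,\bar P,
\]
where $\bar P$ is a convex combination of values $P(w,s)$ with $w\ge r+(j-1)T$. Subtract the same decomposition for $k'$ and apply the induction hypothesis.

For $Q$, put $u=r+N$, and stop the forward walks from $s$ and $s'$ at their first vertex $w\ge u$. For each walk $w<r+T$, and $w=u$ with probability at least $\eQ$. The common term $\eQ\,Q(k,u)$ cancels, and the induction hypothesis applies with $r+T$ in place of $r$.
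\end{proof}

The last lemma concerns only the data.

\begin{lemma}\label{lem:norm}
Let $a=\hat\alpha/6$ and $L=3\sqrt3\,nK\beta$. There is an inner product on $\mathbb R^{2d}$ such that $\langle x,Gx\rangle\ge a\|x\|^2$ for all $x$, and $\sum_{i,p}\|G_{i,p}\|\le L$. In particular, $a\le\|G\|\le L$.
\end{lemma}

\begin{proof}
Write $B=\sqrt\zeta\hA$, $D=\zeta\hC$ and $W=D^{-1/2}B$. Then $S=\rho I+W^\T W$, so $\rho\le\smax$ and $\|W\|_2^2\le\smax$. Also $D\succeq4\nu\smax I$. For $x=[\theta;\omega]$, define
\[
\|x\|^2=\|\theta\|_2^2+\|\omega\|_2^2-2\nu\,\omega^\T D^{-1}B\theta .
\]
Since $\nu\|D^{-1}B\|_2\le\frac12$, we have $\frac12\|x\|_2^2\le\|x\|^2\le\frac32\|x\|_2^2$. With $X=\|W\theta\|_2$ and $Y=\|D^{1/2}\omega\|_2$, expansion gives
\[
\langle x,Gx\rangle=\rho\|\theta\|_2^2+\nu X^2+Y^2-\nu\,\omega^\T B\theta-(\nu B^\T D^{-1}\omega)^\T(\rho\theta+B^\T\omega).
\]
The first subtracted term is at most $\nu XY\le\frac\nu2X^2+\frac12Y^2$. The second is at most
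\[
\frac{Y}{4\sqrt{\smax}}\cdot\sqrt{\smax}\,\big(\sqrt\rho\,\|\theta\|_2+Y\big)\le\tfrac12\rho\|\theta\|_2^2+\tfrac9{32}Y^2 .
\]
Hence $\langle x,Gx\rangle\ge\frac\nu2\theta^\T S\theta+\frac7{32}Y^2\ge\frac12\nu\smin\|x\|_2^2\ge a\|x\|^2$.

Next, choose orthonormal bases for $\theta$ and $\omega$ in which $\phi_{i,p}-\gamma\phi'_{i,p}$ and $\phi_{i,p}$, respectively, are multiples of the first vector. Then $G_{i,p}$ splits into a diagonal matrix and one block
$\left[\begin{smallmatrix}g_1&g_2\\-g_2&g_3\end{smallmatrix}\right]$ with $g_1,g_3\ge0$. The trace and determinant of this block give $g_1+g_3\le2\beta$ and $|g_2|\le\beta$. So $\|G_{i,p}\|\le\sqrt3\,\|G_{i,p}\|_2\le3\sqrt3\,\beta$, and there are $m\le nK$ such matrices.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

Substituting the values of $a,L,\eP,\eQ$ and using $T\le4d_gb$, we see that $\eta\le\bar\eta$ implies
\begin{equation}\label{eq:eta}
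\eta\le\frac{a\,\eP\,\eQ^2}{200\,bKL^2T^2}.
\end{equation}
Define $\lambda\in(0,1)$ by $\lambda^{2b-1}=1-\frac34\eta a\eQ$. Since $a\le L$, we have $1-\lambda\le\eta a\le\eP\eQ/(2bKT)$. Bernoulli's inequality gives $\lambda^{bK}\ge\frac12$, and $\lambda^T\ge1-\varepsilon/2$ for $\varepsilon\in\{\eP,\eQ\}$. For both values of $\varepsilon$, summing in blocks of length $T$ yields
\begin{equation}\label{eq:sum}
\sum_{j\ge0}(1-\varepsilon)^{\lfloor j/T\rfloor}\lambda^{-j-1}\le\frac{T}{\lambda^T-(1-\varepsilon)}\le\frac{2T}\varepsilon .
\end{equation}

We claim that, for a sufficiently large $M$ and all $k\ge0$,
\begin{equation}\label{eq:claim}
\|x^k\|\le M\lambda^k,\qquad \|e^k\|\le\tfrac18a\eQ M\lambda^k .
\end{equation}
For $0\le k<T$ this holds once $M$ is large. Let $k\ge T$, and assume \eqref{eq:claim} for the indices $0,\dots,k-1$. Below, $\cO(1)$ denotes a bound that depends neither on $M$ nor on the time indices. It accounts for the finitely many events with index at most $0$.

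\medskip\noindent\emph{Step 1: the messages contract.}
Let $s\to k$. Then $s\ge N$ by \eqref{eq:deg}, so $t=\eta v^s$ lies in $[\eta\eQ,\eta]$ by Lemma \ref{lem:hit}. Lemma \ref{lem:norm} and $\eta L^2\le a/4$ give
\[
\|I-tG\|^2\le1-2at+L^2t^2\le\big(1-\tfrac78at\big)^2 .
\]
By \eqref{eq:step} and the induction hypothesis,
\[
\|x^s-\eta y^s\|\le\big(1-\tfrac78\eta a\eQ+\tfrac18\eta a\eQ\big)M\lambda^s=M\lambda^{s+2b-1}\le M\lambda^k .
\]
As $x^k$ is an average of such vectors, $\|x^k\|\le M\lambda^k$.

\medskip\noindent\emph{Step 2: the iterates move slowly.}
For $0\le s<k$, the hypothesis gives $\|y^s\|\le L\|x^s\|+\|e^s\|\le2LM\lambda^s$. Let $1\le l\le k$, and expand $x^l-x^{l-1}$ by \eqref{eq:unroll}. For $0\le s<l$, the coefficient of $\xi^s=-\eta y^s$ has modulus at most $(1-\eP)^{\lfloor(l-1-s)/T\rfloor}$. This is trivial for $s=l-1$, and otherwise it is Lemma \ref{lem:mix} with $r=s$. The terms with $s<0$ contribute $\cO(1)\lambda^l$, by the same lemma with $r=0$. So \eqref{eq:sum} gives
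\[
\|x^l-x^{l-1}\|\le\Big(\frac{4\eta LT}{\eP}M+\cO(1)\Big)\lambda^l .
\]
After enlarging the $\cO(1)$ term, this also holds for $-bK<l\le0$.

\medskip\noindent\emph{Step 3: the perturbation is small.}
Let $1\le s\le k$. By \eqref{eq:table}, both $\|h^s-h^{s-1}\|$ and $\|h^s-Gx^s\|$ are at most
\[
L\sum_{l=s-bK+1}^{s}\|x^l-x^{l-1}\|\le\Big(\frac{8\eta bKL^2T}{\eP}M+\cO(1)\Big)\lambda^s,
\]
where we used Step 2 and $\lambda^{bK}\ge\frac12$. By Lemma \ref{lem:mix}, the coefficient of $h^s-h^{s-1}$ in \eqref{eq:err} has modulus at most $(1-\eQ)^{\lfloor(k-s)/T\rfloor}$, and the terms with $s\le0$ contribute $\cO(1)\lambda^k$. Using \eqref{eq:sum}, the bound $2T/\eQ+1\le3T/\eQ$, and then \eqref{eq:eta}, we obtain
\[
\|e^k\|\le\Big(\frac{24\eta bKL^2T^2}{\eP\eQ}M+\cO(1)\Big)\lambda^k\le\Big(\frac3{25}a\eQ M+\cO(1)\Big)\lambda^k .
\]
Since $\frac3{25}<\frac18$, the second bound in \eqref{eq:claim} follows if $M$ exceeds a threshold that does not depend on $k$. This completes the induction.

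\medskip
Each node updates within any $b$ consecutive events, so $z_i^k-z^*=\Lambda x^s$ for some $s\in[k-b,k)$. Thus $\|z_i^k-z^*\|_2=\cO(\lambda^k)$. Finally, Bernoulli's inequality gives
\[
\lambda^{2b-1}=1-\frac b2\cdot\frac{\eta\hat\alpha\kappa n}2\le\Big(1-\frac{\eta\hat\alpha\kappa n}2\Big)^{b/2},
\]
that is, $\lambda\le\hat c$. \qed

\subsection{Proof of Corollary \ref{cor}}

It suffices to compare constants. The condition on $\zeta$ gives $\nu=1$ and $\hat\alpha=2\smin$. We first show that $\alpha\le\hat\alpha$. With $B$ and $D$ as in Lemma \ref{lem:norm}, we have $D-tI\succeq D/2$ for $0\le t\le2\smin$. The Schur complement of this block in $G-tI$ is the symmetric matrix
\[
H(t)=(\rho-t)I+B^\T(D-tI)^{-1}B .
\]
Here $H(0)=S$ is positive definite, while $H(2\smin)\preceq2(S-\smin I)$ is not. So $H(t)$ is singular for some $t\in(0,2\smin]$. This $t$ is an eigenvalue of $G$, and $\alpha\le\hat\alpha$ follows.

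Next, $n,b\ge2$ gives $\kappa\le1/36$, so $(1-\kappa)^{\tilde t/(d_gb)}<\kappa/(4n)<\exp(-5)$. As $-\ln(1-\kappa)\le\kappa/(1-\kappa)$, we get $\tilde t\ge5d_gb(1-\kappa)/\kappa$. Every $\eta$ in \eqref{eq:old} therefore satisfies
\[
\eta<\frac{\hat\alpha\kappa^6}{1800\,\beta^3n^3b^8K^3d_g^2}=\frac\kappa\beta\cdot\frac{72}{n^3b^7}\,\bar\eta\le\bar\eta,
\]
and Theorem \ref{thm} applies. Lastly, $b/(4b-2)\ge1/(b+1)$ because $(b-1)(b-2)\ge0$. Hence $\hat c\le(1-\eta\alpha\kappa n/2)^{1/(b+1)}\le c$. \qed

\end{document}
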